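# The Cost of Quantizing a Single Quadratic Neuron

Claude

*Autonomous unpublished manuscript*

**Summary.** On integer data, a conventional neuron can always be replaced by one neuron with integer weights of polynomial bit length, without changing any decision. Fan, Xiong and Wang studied a quadratic neuron with $3n+3$ parameters and showed that quantized networks of such neurons approximate smooth functions economically. We ask whether the neuron itself can be quantized. On $n$ Boolean inputs, its worst-case precision is $2^{\Theta(n)}$ bits per weight, and a sum of such neurons reaches polynomial precision only with $\Theta(n)$ terms. Our main theorem shows that depth does not remove the obstruction. There is a distribution on $O(\sqrt n)$-bit inputs that one quadratic neuron classifies perfectly, while every ReLU network of $s$ quadratic neurons with $B$-bit input weights has accuracy at most $\frac12+O(s^4\log^2 n\,\log(B+n)/\sqrt n)$. The network may have any depth, any shortcuts and arbitrary real hidden weights.

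## 1. Introduction

Networks are usually analyzed with real weights and are often deployed with integer weights. For a conventional neuron, little is lost in this step. Muroga, Toda and Takasu [2] showed that $O(n\log n)$ bits per weight reproduce any threshold function of $n$ Boolean inputs, however small the original margin. Håstad [3] proved this optimal. The same linear programming argument gives polynomial precision for integer inputs and for unrestricted threshold polynomials of any fixed degree; see [4] for the matching Boolean lower bound.

Fan, Xiong and Wang [1] studied a neuron between these two models: a product of two affine functions plus a weighted sum of squares. Its attraction is that it has only linearly many parameters. Their fourth theorem gives smaller size bounds for quantized quadratic networks than the bounds of [7] for conventional ones, and [8] develops the case for parametric efficiency. These results concern approximation of real values. They do not say whether the decisions of the neuron survive quantization, and linear programming does not apply because the neuron is not linear in its parameters.

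We therefore ask three questions. (1) How many bits, or how many extra neurons, always suffice to reproduce the decisions of one quadratic neuron? (2) Does polynomial precision suffice if we keep the neuron, or add a few product terms to it? (3) Can a small deep network of polynomial precision at least predict its decisions better than chance?

Theorem 1 answers the first question by standard arguments: exponentially many bits suffice, and so do linearly many neurons of polynomial precision. Theorem 2 answers the second negatively, with a trade-off that meets Theorem 1 at both ends. Theorem 3, the main result, answers the third negatively. For example, networks with $n^{0.1}$ neurons and $2^{n^{0.09}}$ bits per weight have accuracy at most $\frac12+o(1)$.

The closest earlier results are the exponential bit lower bounds for order types [9], disk graphs [10] and dot product graphs [11]. The one-neuron case of Theorem 2 is a close relative of these. They concern a prescribed geometric representation in a fixed dimension. Our bounds persist when the representation is replaced by a much larger one, and Theorem 3 also holds on average. To our knowledge, no such lower bound was known for simulating a real-weight neuron by a deep network of polynomial precision. In the other direction, [5, 6] remove large or real weights at the price of polynomially many extra gates. More recently, [12] studied training in the bit model, and [13] gave architecture-preserving weight bounds for depth-two sigmoid circuits.

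Our proofs borrow inputs ranked by priority from [14], symmetrization from [15], and the counting of oscillations along lines from [16].

## 2. Preliminaries

**Quadratic neuron.** As in [1], this is a function
$$h(\mathbf x)=(\mathbf w_r\cdot\mathbf x+b_r)(\mathbf w_g\cdot\mathbf x+b_g)+\mathbf w_b\cdot\mathbf x^2+c,$$
where $\mathbf x^2$ is the entrywise square. Its *decision* is whether $h(\mathbf x)>0$. Affine functions are special cases.

**$k$-sum.** This is a sum of $k$ quadratic neurons, with its decision defined in the same way. It has *precision $B$* if all parameters are integers of absolute value at most $2^B$, where $B\ge0$.

**Quadratic network.** A network with $s$ neurons is a list $h_1,\dots,h_s$ of quadratic neurons. Neuron $h_l$ reads all inputs together with $\mathrm{ReLU}(h_1),\dots,\mathrm{ReLU}(h_{l-1})$. The decision is whether $h_s>0$. This includes every feedforward architecture with $s$ neurons.

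**Input precision.** A network has $3s$ weight vectors acting directly on the inputs or their squares. It has *input precision $B$* if each is a real multiple of an integer vector with entries of absolute value at most $2^B$. All other parameters are unrestricted. Rational weights with $B$-bit numerators and denominators have input precision at most $(n+1)B$.

**Sign patterns (Warren [17]).** Any $M\ge K$ real polynomials of degree at most $d$ in $K$ variables realize at most $(4edM/K)^K$ sign patterns in $\{\pm1\}^M$.

**Remez and Markov inequalities.** Let $F$ be a polynomial of degree at most $d$, let $V=[0,P]^N$, and let $\omega\subset V$ have relative volume $\kappa>0$. The Remez inequality of Brudnyi and Ganzburg [18] states that $\sup_V|F|\le(4N/\kappa)^d\sup_\omega|F|$. Markov's inequality states that $\sup_V|\partial_iF|\le 2d^2P^{-1}\sup_V|F|$.

**Rational points (Basu, Pollack and Roy [19]).** A solvable finite system of strict polynomial inequalities in $K$ variables, with degrees at most $d\ge2$ and integer coefficients of bit length at most $\tau$, has a rational solution of bit length $\tau d^{O(K)}$.

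## 3. Three Theorems

All implied constants below are absolute.

*Theorem 1: The decisions of any quadratic neuron on $\{0,\dots,2^b-1\}^n$ are reproduced exactly by*

1. *one quadratic neuron of precision $b\,2^{O(n)}$;*
2. *an $n$-sum, and also a network with $2n+1$ neurons, whose parameters are integers of $O(n^2(b+\log n))$ bits.*

*Theorem 2: For every $n\ge8$ there is a quadratic neuron such that any $k$-sum of precision $B$ with the same decisions on $\{0,1\}^n$ satisfies*
$$2B+3\log_2(n+1)+2\ \ge\ (2k+1)^{\lfloor (n-8)/(48k)\rfloor}.$$
*In particular, $B\ge2^{\Omega(n)}$ when $k=1$, and $B$ is superpolynomial whenever $k=o(n)$.*

*Theorem 3: There is a constant $C$ with the following property. For every $n\ge5$ there are a quadratic neuron $h$ and a distribution on vectors of $n$ nonnegative integers below $2^{4\sqrt n}$ such that every network with $s$ neurons and input precision $B$ makes the same decision as $h$ with probability at most*
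$$\frac12+\frac{C\,s^4\log^2 n\,\log(B+n)}{\sqrt n}.$$

### 3.1 Theorem 1

**Key Idea for Proving Theorem 1:** The decisions impose quadratic inequalities on the parameters of the neuron. They impose only linear inequalities on the coefficients of a general quadratic polynomial.

**Proof of Theorem 1:** Decrease $c$ slightly, so that the decisions are unchanged and $h$ has no zero on the finite domain. The decisions are then strict inequalities of degree two in $3n+3$ parameters, with $O(b)$-bit coefficients. By [19] they have a rational solution of bit length $b2^{O(n)}$. Let $D$ be the product of its denominators. Multiplying each affine factor by $D$ and the remaining terms by $D^2$ proves the first claim.

For the second, let $q$ be a general quadratic polynomial, with $M=\binom{n+2}{2}$ coefficients. Require $q\ge1$ where $h>0$ and $q\le-1$ elsewhere. This feasible linear system has a solution given by a nonsingular square subsystem, with the other unknowns set to zero. By Cramer's rule, a positive multiple of that solution has integer coefficients bounded by $M!\,4^{bM}$.

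Write $q=q(0)+\sum_i x_iA_i(\mathbf x)$ with each $A_i$ affine. This is an $n$-sum. The identity $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$ turns it into a network with $2n+1$ neurons. ∎

### 3.2 Theorem 2

**Key Idea for Proving Theorem 2:** We force a matrix of cross terms to be nearly triangular with a large diagonal. Such a matrix can have low rank only if some entries below the diagonal are much larger than the diagonal. We also force each diagonal entry to exceed all entries in earlier rows. Together these conditions make the logarithms of the entries grow geometrically.

**Lemma 1:** Let $M$ be an $m\times m$ matrix of rank at most $\rho$, and let $c_0,\dots,c_m>0$ satisfy
$$|M_{ij}|<c_0\ \ (j>i),\qquad |M_{ij}|<c_i\ \ (j\le i),\qquad M_{ii}>c_0+\dots+c_{i-1}.\tag{1}$$
If $m>4\rho$, then $\log_2(c_m/c_0)\ge(1+\rho)^{\lfloor(m-1)/(4\rho)\rfloor}$.

Proof: Put $g_i=\log_2(c_i/c_0)$ and $\Delta_i=g_i-g_{i-1}$. By (1), $\Delta_i>0$ and $g_i\ge i-1$. Fix $a\ge4\rho+1$, so that $g_a\ge4\rho\ge4\log_2(2\rho)$.

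Take any $2\rho$ indices greater than $a$, and let $\Delta$ be the largest $\Delta_i$ among them. In the corresponding principal submatrix, divide row $i$ by $c_{i-1}$. The result is $L+E$, where:

- $L$ is lower triangular, with diagonal entries at least $1$ and all entries bounded by $2^\Delta$;
- the entries of $E$ are bounded by $2^{-g_a}$.

Since $L+E$ has rank at most $\rho$, the $\rho$ smallest singular values of $L$ are at most $\|E\|\le2\rho\,2^{-g_a}$. The others are at most $2\rho\,2^\Delta$. Hence
$$1\le\det L\le(4\rho^2\,2^{\Delta-g_a})^\rho,$$
which gives $\Delta\ge g_a-2\log_2(2\rho)\ge g_a/2$.

Thus fewer than $2\rho$ indices $i>a$ have $\Delta_i<g_a/2$. It follows that $g_{a+4\rho}\ge(1+\rho)g_a$ whenever $a+4\rho\le m$. Iterating from $g_{4\rho+1}\ge1+\rho$ proves the lemma. ∎

**Proof of Theorem 2:** Let $m=\lfloor(n-2)/6\rfloor$. Recode $6m+2$ input bits affinely as signs, and fix any other bits. Divide the signs into blocks $u,v,t$ of $m$, $m$ and $m+1$ pairs. Denote the averages of the pairs by $x_1,\dots,x_m$, by $y_1,\dots,y_m$ and by $z_0,\dots,z_m$. These take values in $\{-1,0,1\}$. Define
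$$h=\sum_{i=0}^m2^{2\cdot3^i}z_i-\Big(\sum_{i=1}^m2^{2\cdot3^i}x_i\Big)\Big(\sum_{j=1}^m2^{-3^j}y_j\Big).$$
This is a quadratic neuron, because every input bit equals its square.

Let $q$ be a $k$-sum of precision $B$ with the same decisions, and put
$$\bar q=\tfrac14\big[q(u,v,t)-q(-u,v,-t)-q(u,-v,-t)+q(-u,-v,t)\big].$$
Only the terms linear in $t$ and those bilinear in $(u,v)$ survive. The bilinear part has rank at most $2k$. Where $h>0$, the first and last values of $q$ are at least $1$ and the middle two are at most $0$, so $\bar q\ge\frac12$.

Substituting the pair averages for both members of each pair turns $\bar q$ into a function
$$\sum_i c_iz_i-x^TMy,\qquad \operatorname{rank}M\le2k.$$
Its value is the mean of $\bar q$ when each zero pair is independently replaced by $(1,-1)$ or $(-1,1)$. It is therefore at least $\frac12$ where $h>0$. Its absolute value is at most $\max|q|\le2k(n+1)^24^B$.

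With $\mathbf e_i$ denoting unit vectors, $h$ is positive at each of the following points $(x,y,z)$:

- $(0,0,\mathbf e_i)$ for $0\le i\le m$;
- $(\pm\mathbf e_i,\mathbf e_j,\mathbf e_0)$ for $j>i$;
- $(\pm\mathbf e_i,\mathbf e_j,\mathbf e_i)$ for $j\le i$;
- $(-\mathbf e_i,\mathbf e_i,-\mathbf e_0-\dots-\mathbf e_{i-1})$, since $\sum_{l<i}2^{2\cdot3^l}<2^{2\cdot3^{i-1}+1}\le2^{3^i}$.

These points give (1), along with $c_0\ge\frac12$ and $c_m\le2k(n+1)^24^B$. If the exponent in the theorem is zero, there is nothing to prove. Otherwise $k\le n$, and Lemma 1 with $\rho=2k$ gives the inequality.

Finally, $(n/k)\log(2k+1)/\log n\to\infty$ whenever $k=o(n)$, as one sees by separating the cases $k\le\sqrt n$ and $k>\sqrt n$. ∎

### 3.3 Theorem 3

**Key Idea for Proving Theorem 3:** A deep network can treat different inputs by different formulas, so no single matrix $M$ is available. We instead study the $3s$ weighted sums through which it reads its input. The label is placed at a random one of $m$ levels and surrounded by noise.

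A small network oscillates too little to decode the noise. To succeed at a level, some combination of its linearized input sums must therefore nearly annihilate the noise (Lemmas 3 and 4). The noise directions depend on a random string $y$, and the linearized sums do not. This forces a gap between diagonal and off-diagonal terms (Lemma 5). A potential function then converts the number of successful levels into a lower bound on $\log B$ (Lemma 6).

**The distribution.** Let $m$ be the largest integer with $m^2+4m\le n$, and put
$$N=m+\tfrac12m(m+1),\qquad R=2^m,\qquad P=8^m.$$
Name the standard basis vectors of $\mathbb R^N$ as $X_i$ for $1\le i\le m$ and $Z_{ij}$ for $1\le j\le i\le m$. For $y\in\{0,1\}^m$ and a level $\ell\in\{1,\dots,m\}$, define
$$X_i^y=X_i+\sum_{j\le i}y_jZ_{ij},\qquad \mathcal H_{y,\ell}=\{X_i^y:i\le m\}\cup\{Z_{ij}:j\le i<\ell\}.$$
Choose the following independently and uniformly: the string $y$, the level $\ell$, an offset $p\in\{1,\dots,P\}^N$, a label $\tau_0\in\{\pm1\}$, and $\tau_H\in\{0,\dots,R-1\}$ for each $H\in\mathcal H_{y,\ell}$. Set
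$$u=p+\tau_0Z_{\ell\ell}+\sum_{H\in\mathcal H_{y,\ell}}\tau_HH.\tag{2}$$
The input is $(u,p,y)$, which has $m^2+4m$ coordinates and is padded with zeros. Its entries are nonnegative integers below $2^{3m+1}\le2^{4\sqrt n}$.

**Lemma 2:** There is a quadratic neuron whose sign is always $\tau_0$.

Proof: Let $\theta=2NR$ and $\beta(y)=\sum_j\theta^{-3^j}y_j$. Define linear forms $a,c$ on $\mathbb R^N$ by
$$a(X_i)=\theta^{2\cdot3^i},\qquad c(Z_{ij})=\theta^{2\cdot3^i-3^j},\qquad a(Z_{ij})=c(X_i)=0.$$
The form $\Lambda_y=c-\beta(y)a$ satisfies $\Lambda_y(Z_{\ell\ell})=\theta^{3^\ell}$ and
$$|\Lambda_y(X_i^y)|=\sum_{j>i}y_j\theta^{2\cdot3^i-3^j}\le1.$$
Also $|\Lambda_y(Z_{ij})|\le\theta^{3^\ell-1}$ for $i<\ell$. The noise in (2) thus contributes at most $NR\,\theta^{3^\ell-1}=\theta^{3^\ell}/2$, so $\Lambda_y(u-p)$ has sign $\tau_0$. Now take
$$h=\big(\varepsilon^{-1}-a(u-p)\big)\big(\beta(y)+\varepsilon c(u-p)\big)-\varepsilon^{-1}\sum_j\theta^{-3^j}y_j^2.$$
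Since $y_j^2=y_j$, this equals $\Lambda_y(u-p)-\varepsilon\,a(u-p)c(u-p)$. The support is finite, so any sufficiently small $\varepsilon>0$ works. ∎

**The competing network.** Fix a network with $s$ neurons and input precision $B$. We may assume that $m$ is large and $s\le m^{1/4}$, since otherwise the theorem holds by the choice of $C$. All $o(m)$ terms below are uniform under this assumption and independent of $B$. Put
$$K=3s,\qquad r=\lceil5K\log_2m\rceil\le m.$$

For fixed $(p,y)$, the network depends on $u$ only through a map $\phi:\mathbb R^N\to\mathbb R^K$. Each coordinate of $\phi$ is $\mathbf w\cdot u$ or $\mathbf w\cdot u^2$, where $\mathbf w$ is an integer vector with entries bounded by $2^B$. Let $J(u)$ be the Jacobian of $\phi$. It is affine in $u$ and does not depend on $(p,y)$.

Let $M_{y,\ell}(u)$ be the matrix whose first column is $J(u)Z_{\ell\ell}$ and whose other columns are $J(u)H$ for $H\in\mathcal H_{y,\ell}$. Let $d_{y,\ell}(u)$ be the Euclidean distance from $(1,0,\dots,0)$ to its row space. Define
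$$\mathrm{adv}(p,y,\ell)=\Pr[h_s>0\mid p,y,\ell,\tau_0=1]-\Pr[h_s>0\mid p,y,\ell,\tau_0=-1].$$
The accuracy of the network is $\frac12+\frac12\mathbb E\,\mathrm{adv}$. Call $(p,y,\ell)$ *successful* if $\mathrm{adv}\ge1/m$.

**Lemma 3:** If $(p,y,\ell)$ is successful, then $d_{y,\ell}(u)\le2^{-m+o(m)}$ at some real point $u$ with $\|u-p\|_\infty\le3R$.

Proof: Choose $\eta>0$ below every positive value of $h_s$ on the support. Through (2), regard
$$G=\min\{1,\max\{0,h_s/\eta\}\}$$
as a function of the real variables $\tau_0$ and $\tau=(\tau_H)$. On the support it equals the decision.

There are at most $2^s$ activation patterns. For each one, $h_s$ is a polynomial in $\phi(u)$, of degree at most $2^s$ in $u$. This has two consequences.

First, on any line, $G$ takes all but finitely many values in $(0,1)$ at most $4^s$ times. Its total variation on the line is therefore at most $4^s$.

Second, $G$ is a continuous selection of finitely many polynomials. It is locally Lipschitz, and near almost every point it agrees with one of them. By the chain rule, its gradient lies almost everywhere in the row space of $M_{y,\ell}(u)$.

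Replacing one discrete $\tau_H$ by a uniform variable on $[0,R]$ changes the mean of $G$ by at most $4^s/R$. Make this replacement for every $H$. Then
$$\mathbb E\int_{-1}^1|\partial_0G|\,d\tau_0\ \ge\ \mathbb E[G(1,\tau)-G(-1,\tau)]\ \ge\ \frac1m-\frac{2N4^s}R\ \ge\ \frac1{2m}.$$
The variation bound also gives
$$\mathbb E\int_{-1}^1\sum_H|\partial_HG|\,d\tau_0\le\frac{2N4^s}R.$$
Hence $\sum_H|\partial_HG|<(5mN4^s/R)\,|\partial_0G|$ on a set of positive measure. At almost every such point, $\nabla G/\partial_0G$ is a vector of the row space within $5mN4^s/R=2^{-m+o(m)}$ of $(1,0,\dots,0)$. Throughout this region, $\|u-p\|_\infty\le2R+1$. ∎

The next lemma lets us use the same Jacobian at every level. It is needed because the neurons read the squares of the inputs.

**Lemma 4:** Fix $y$. With probability at least $1-2/m$ over $p$,
$$|d_{y,\ell}(u)^2-d_{y,\ell}(p)^2|\le2^{-2m+o(m)}$$
for all $\ell$ and all $u$ with $\|u-p\|_\infty\le3R$.

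Proof: Fix $\ell$, and let $\rho$ be the largest rank of $M_{y,\ell}(u)$ over $u\in\mathbb R^N$. If $\rho=0$, then $d_{y,\ell}\equiv1$. Otherwise let $F_1$ be the sum of the squared $\rho\times\rho$ minors, and let $F_0$ be the same sum over minors avoiding the first column. These polynomials have degree at most $2K$, and $0\le F_0\le F_1$.

Where $F_1\ne0$, factor $M_{y,\ell}=AO$, with $O$ having $\rho$ orthonormal rows and first column $\mathbf o$. The Cauchy–Binet formula gives
$$F_0/F_1=\det(I-\mathbf o\mathbf o^T)=1-\|\mathbf o\|^2=d_{y,\ell}^2.$$

Generate $p$ by rounding up a uniform point $p^*$ of $V=[0,P]^N$, and put $S=\sup_VF_1>0$. By the Remez inequality, except with probability $m^{-2}$,
$$F_1(p^*)\ge(4Nm^2)^{-2K}S=2^{-o(m)}S.$$
Except with probability $8NR/P\le1/m$, the cube of radius $4R$ about $p^*$ lies in $V$. On that cube, Markov's inequality shows that $F_0$ and $F_1$ differ from their values at $p^*$ by at most
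$$32NK^2RS/P=2^{-2m+o(m)}S.$$
Their ratio therefore varies by at most $2^{-2m+o(m)}$. The cube contains all the points in question, and a union bound over $\ell$ finishes the proof. ∎

For a $K\times N$ matrix $U$, call $y$ *typical for $U$* if the following holds. Whenever $\xi\in\mathbb R^K$, $\ell\le m$ and $\sigma\ge1$ satisfy
$$|\xi^TUX_i^y|\le1\quad\text{and}\quad|\xi^TUZ_{ij}|\le\sigma\qquad\text{for all }j\le i\le\ell,\tag{3}$$
fewer than $r$ indices $i\le\ell$ have $|\xi^TUZ_{ii}|>4\sigma^{1-1/r}$.

**Lemma 5:** For every fixed $U$, a uniform $y$ is typical with probability at least $1-1/m$.

Proof: We count the atypical strings. Suppose $(\xi,\ell,\sigma)$ witnesses that $y$ is atypical, and put $T=4\sigma^{1-1/r}$. Then $T<\sigma$. Let $I$ consist of the $r$ smallest indices with $|\xi^TUZ_{ii}|>T$. All of them are at most $\ell$.

The set $I$ is determined by the signs of the $m$ polynomials $(\xi^TUZ_{ii})^2-T^2$ in the variables $(\xi,T)$. Increasing $T$ slightly removes any zero sign without changing $I$. By Warren's bound, $I$ belongs to a family of at most $(8em)^{K+1}$ sets that depends only on $U$.

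Fix $I$ and the bits $y_j$ with $j\notin I$. The numbers $\xi^TUX_i^y$ for $i\in I$ form a vector $Ly_I+g$. Here $L$ is lower triangular with entries $\xi^TUZ_{ij}$, and both $L$ and $g$ are fixed linear functions of $\xi$. Put $v=y_I+L^{-1}g$. By (3), $\|Lv\|_\infty\le1$. Forward substitution gives $|v_i|\le T^{-1}(1+\sigma\sum_{j<i}|v_j|)$, and hence
$$\|v\|_\infty\le T^{-1}(1+\sigma/T)^{r-1}\le\frac{(2\sigma)^{r-1}}{T^r}=\frac{2^{r-1}}{4^r}<\frac12.$$
So $y_I$ is the rounding of $-L^{-1}g$. It is determined by the nonzero signs of
$$(\det L)^2\big(-(L^{-1}g)_i-\tfrac12\big),\qquad i\in I.$$
These are $r$ polynomials of degree at most $2r$ in $\xi$. Warren's bound leaves at most $(8er^2)^K$ choices for $y_I$.

The fraction of atypical strings is therefore at most
$$(8em)^{K+1}(8er^2)^K2^{-r}\le(8e)^{2K+1}m^{1-2K}\le1/m,$$
using $r\le m$, $K\ge3$ and $m$ large. ∎

**Lemma 6:** Let $U$ have integer entries bounded by $2^{B+3m+1}$, and let $y$ be typical for $U$. Call a level $\ell$ *separated* if some $\xi\in\mathbb R^K$ satisfies
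$$\xi^TUZ_{\ell\ell}=1,\qquad\sum_{H\in\mathcal H_{y,\ell}}(\xi^TUH)^2\le2^{-m}.\tag{4}$$
Then the number of separated levels is $O(K^2r^2\log(B+m))$.

Proof: Write $x_i=UX_i^y$ and $z_{ij}=UZ_{ij}$. The integer matrix with all these columns has norm at most $\Gamma=2^{B+4m}$. Put $\mu=2^{-m}\Gamma^{-2K}$ and, for $0\le\ell\le m$,
$$Q_\ell=\mu I+\sum_{i\le m}x_ix_i^T+\sum_{j\le i\le\ell}z_{ij}z_{ij}^T,\qquad |z|_\ell=(z^TQ_\ell^{-1}z)^{1/2}.$$
The matrices $Q_\ell$ increase with $\ell$, so the norms $|\cdot|_\ell$ decrease.

*Step 1: a separated level has a long diagonal vector.* Let $M$ be the integer matrix whose columns occur in (4). We may take $\xi$ in its column space. The product of the squared nonzero singular values of $M$ is a positive integer, so each nonzero singular value is at least $\Gamma^{1-K}$. Since $\|\xi^TM\|\le2$, we get $\|\xi\|\le\Gamma^K$. Thus $\xi^TQ_{\ell-1}\xi\le2^{1-m}$, and Cauchy–Schwarz gives
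$$|z_{\ell\ell}|_{\ell-1}\ge2^{(m-1)/2}.\tag{5}$$

*Step 2: the potential.* Change coordinates in $\mathbb R^K$ so that $Q_0=I$. This preserves (5). It also preserves typicality, which is a statement about all $\xi$. Let
$$\sigma_1(\ell)\ge\dots\ge\sigma_K(\ell)\ge1$$
be the square roots of the eigenvalues of $Q_\ell$. Each is nondecreasing in $\ell$ and at most $(1+\Gamma^2/\mu)^{1/2}$. Define
$$\lambda_\nu(\ell)=1+\ln\sigma_\nu(\ell),\qquad\Phi(\ell)=\sum_{\nu=1}^K\ln\lambda_\nu(\ell).$$
Then $\Phi$ is nondecreasing, $\Phi(0)=0$, and $\Phi(m)=O(K\log(B+m))$.

*Step 3: if $(\ell_0,\ell_1]$ contains $Kr$ separated levels, then $\Phi(\ell_1)-\Phi(\ell_0)>1/r$.* Suppose the increase is at most $1/r$. Let $v_1,\dots,v_K$ be orthonormal eigenvectors of $Q_{\ell_1}$, in the order above. Since $Q_0=I$, each $\xi=v_\nu$ satisfies (3) with $\ell=\ell_1$ and $\sigma=\sigma_\nu(\ell_1)$. By typicality, each $v_\nu$ has fewer than $r$ exceptional indices. Some separated $\ell\in(\ell_0,\ell_1]$ therefore satisfies
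$$|v_\nu\cdot z_{\ell\ell}|\le4\,\sigma_\nu(\ell_1)^{1-1/r}\qquad\text{for every }\nu.\tag{6}$$

Fix $\nu$, and restrict the forms $Q_{\ell_0}^{-1}\succeq Q_{\ell_1}^{-1}$ to $\operatorname{span}(v_\nu,\dots,v_K)$. The smaller form has determinant $\prod_{j\ge\nu}\sigma_j(\ell_1)^{-2}$. By Cauchy interlacing, the larger has determinant at most $\prod_{j\ge\nu}\sigma_j(\ell_0)^{-2}$. All eigenvalues of the larger form relative to the smaller are at least $1$, so each is at most the ratio of the determinants. Consequently,
$$|v_\nu|_{\ell_0}\le\sigma_\nu(\ell_1)^{-1}\exp\sum_{j\ge\nu}\big(\lambda_j(\ell_1)-\lambda_j(\ell_0)\big).$$

Now use the inequality $t-t'\le t\ln(t/t')$ for $t\ge t'>0$, together with $\lambda_j(\ell_1)\le\lambda_\nu(\ell_1)$ for $j\ge\nu$. The sum in the exponent is at most
$$\lambda_\nu(\ell_1)\big(\Phi(\ell_1)-\Phi(\ell_0)\big)\le\lambda_\nu(\ell_1)/r.$$
Hence $|v_\nu|_{\ell_0}\le2\,\sigma_\nu(\ell_1)^{-1+1/r}$. Expanding $z_{\ell\ell}$ in the eigenbasis and applying (6), we obtain
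$$|z_{\ell\ell}|_{\ell-1}\le|z_{\ell\ell}|_{\ell_0}\le8K.$$
This contradicts (5) and proves Step 3.

Finally, divide the separated levels into consecutive groups of $Kr$. By Step 3 there are at most $r\Phi(m)$ complete groups. The number of separated levels is thus at most $Kr(1+r\Phi(m))$. ∎

**Proof of Theorem 3:** Take the neuron of Lemma 2, and set $U=J(p)$. This is an integer matrix with entries bounded by $2P\,2^B=2^{B+3m+1}$, and it is independent of $y$. With probability at least $1-3/m$ over $(p,y)$, the conclusion of Lemma 4 holds and, by Lemma 5, $y$ is typical for $U$.

For such $(p,y)$, Lemmas 3 and 4 give $d_{y,\ell}(p)\le2^{-m+o(m)}$ at every successful level. Take the vector of the row space nearest to $(1,0,\dots,0)$, and rescale it to have first coordinate $1$. This gives (4), so every successful level is separated.

Since $\mathrm{adv}\le1$ always, and $\mathrm{adv}<1/m$ at unsuccessful triples, Lemma 6 yields
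$$\mathbb E\,\mathrm{adv}\le\frac{4+O(K^2r^2\log(B+m))}{m}=O\!\left(\frac{s^4\log^2n\,\log(B+n)}{\sqrt n}\right).$$
The accuracy is $\frac12+\frac12\mathbb E\,\mathrm{adv}$, which proves the theorem. ∎

## 4. Discussions and Conclusion

Theorems 1 and 2 show that the required precision is not monotone in expressive power. On Boolean inputs, the conventional neuron needs $\Theta(n\log n)$ bits per weight in the worst case, and the unrestricted quadratic polynomial needs $O(n^2\log n)$. The compact neuron between them needs $2^{\Theta(n)}$. A sum of compact neurons restores polynomial precision only with $\Theta(n)$ terms, which is the size of the unrestricted model.

For a bounded number of neurons, Theorem 3 is sharp on its distribution up to the factor $\log^2n$. In Lemma 2, keep only the terms with $i,j\le m'$, and take $\varepsilon=\theta^{-O(3^{m'})}$. The resulting neuron has input precision $O(m3^{m'})$. It is correct at levels $\ell\le m'$ and ignores the label at the other levels. Its accuracy is therefore $\frac12+m'/(2m)$, which gives $\frac12+\Omega(\log B/\sqrt n)$ for $n\le B\le2^m$.

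The hard neurons have doubly exponentially small relative margins, so the results are consistent with the approximation theorems of [1]. For a conventional neuron, such a margin can always be improved to a singly exponential one by changing the weights. Here, even a small deep network cannot make up for rounding. Our theorems cover integer, fixed-point and rational weights. They do not cover floating-point weights with long exponents, in which the hard neurons have short descriptions.

Two gaps remain. The number of polynomial-precision neurons that a deep network needs in the worst case lies between $n^{1/8-o(1)}$ and $2n+1$, and we have not determined the exponent. Also, Theorem 3 uses multi-bit inputs, and we do not know its analogue on the Boolean cube.

In conclusion, one quadratic neuron can make decisions that no network with $n^{o(1)}$ neurons and $2^{n^{o(1)}}$-bit integer weights predicts with a constant advantage over chance. In the worst case, its economy of parameters does not survive quantization.
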